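\documentclass[a4paper]{llncs}
\usepackage{amsmath,amssymb,mathtools}
\usepackage[ruled,linesnumbered,noend,noline]{algorithm2e}
\DontPrintSemicolon

\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\eps}{\varepsilon}
\newcommand{\norm}[1]{\lVert{#1}\rVert}
\newcommand{\define}{\coloneqq}
\newcommand{\F}{\mathcal{F}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\NP}{\mathsf{NP}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Diag}{Diag}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rk}{rk}
\DeclareMathOperator{\cut}{cut}
\DeclareMathOperator{\req}{req}

\title{Rounding under Many Convex Quadratic Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
We study the problem of finding a most profitable basis of a matroid subject to any number of
constraints $x^\top W^kx\le c^k$, where each $W^k$ is positive semi-definite with non-negative
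entries. Suppose that every variable occurs in at most $\Delta$ constraints. For every feasible
instance we compute, in deterministic polynomial time, a basis of at least optimal profit that
violates each constraint by a factor $O(\log\Delta/\log\log\Delta)$, measured in the norm
$\sqrt{x^\top W^kx}$. The factor depends neither on the number of constraints nor on their
ranks, and its order is optimal unless $\mathsf P=\NP$. The underlying method extends iterated
rounding from linear to such quadratic constraints. It gives a $(3.5+\eps)$-approximation for
the makespan on unrelated machines whose loads are Euclidean norms of sums of non-negative
vectors, and a constant bicriteria approximation for survivable network design with quadratic
node loads. For packing without violation, it approaches the inverse golden ratio for every
fixed number of constraints, and for any number of constraints if the items are light. We also
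determine the optimal order of violation for $\ell_q$-norm constraints with non-negative
coefficients and fixed integer $q\ge2$.
\end{abstract}

\section{Introduction}

We consider problems of the form
\begin{align}
\begin{split}
\text{maximize}\qquad & p^\top x\\
\text{subject to}\qquad & x^\top W^kx\le c^k\quad\text{for all }k\in[r],\\
& x\in\{0,1\}^n\text{ is a basis of }M,
\end{split}\tag{$P$}\label{eq:P}
\end{align}
where $M$ is a matroid on $[n]\define\{1,\dots,n\}$ given by an independence oracle,
$p\in\Q^n$ has arbitrary signs, the budgets $c^k$ are positive rationals, and each
$W^k\in\Q^{n\times n}$ is symmetric, positive semi-definite (psd), and entrywise non-negative.
The number $r$ is part of the input. Constraint $k$ involves only the items in
$E_k\define\{j:w^k_{jj}>0\}$. The \emph{sparsity} $\Delta\ge1$ is the largest number of sets
$E_k$ with a common item.

Klimm, Pfetsch, Raber, and Skutella~\cite{KPRS} studied the packing case, in which every
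$x\in\{0,1\}^n$ is allowed. For one constraint they obtain the approximation ratio
$\phi\define(\sqrt5-1)/2$. Their key step moves to a solution of a non-convex relaxation with
at most one fractional variable, just as one moves to a vertex of a linear program. That step
is specific to one constraint. For $r$ constraints they use randomized rounding, and the ratio
falls to order $1/r$. For linear programs, in contrast, the vertex argument extends to
iterated rounding, whose guarantees do not depend on the number of constraints. The question of
this paper is whether convex quadratic constraints admit such a theory.

Deciding feasibility of \eqref{eq:P} is $\NP$-hard, so some violation must be allowed. Write
$\norm{x}_k\define\sqrt{x^\top W^kx}$. An algorithm has \emph{violation} $\alpha$ if it runs in
polynomial time and, for every feasible instance with optimal value $\OPT$, returns a basis $z$
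with
\[
p^\top z\ge\OPT\qquad\text{and}\qquad\norm{z}_k\le\alpha\sqrt{c^k}\quad\text{for all }k\in[r].
\]
The quadratic forms themselves are then exceeded by a factor of at most $\alpha^2$. Both
applications in~\cite{KPRS} lead to instances with large $r$ and small $\Delta$ once there are
several pipelines or devices.

\begin{example}[Scheduling on many devices]\label{ex:sched}
Every task has to be assigned to one of $r$ devices. Task $i$ puts a non-negative load vector
$a^{ki}$ on the cores of device $k$. Under quadratic speed scaling, the energy needed for a set
$S$ of tasks is the squared Euclidean norm of $\sum_{i\in S}a^{ki}$. We call this norm the
\emph{load} of the device, and the largest load the \emph{makespan}. The items are the pairs
$(k,i)$, the assignments are the bases of a partition matroid, and $\Delta=1$. With one core
per device, this is scheduling on unrelated machines~\cite{LST}.
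\end{example}

\begin{example}[Routing through many pipelines]
A gas network consists of $r$ directed pipelines whose pressures are regulated separately.
Every request has to be sent along one route from a given list. By the Weymouth equations, the
drop of the squared pressure along a pipeline is a weighted sum of the squared flows on its
segments, and is thus a form $x^\top W^kx$. Here $\Delta$ is the largest number of pipelines on
a route. Violation $\alpha$ means that the routing is feasible after all quantities are divided
by $\alpha$.
\end{example}

\subsection{Our Results}

All algorithms below are deterministic. Logarithms $\log$ are binary, and in the expression
$\log\Delta/\log\log\Delta$ we read $\Delta$ as $\bar\Delta\define\max\{\Delta,4\}$.

Our main result is that the best violation for \eqref{eq:P} is
$\Theta(\log\Delta/\log\log\Delta)$, unless $\mathsf P=\NP$; see Corollary~\ref{cor:main} and
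Theorem~\ref{thm:hard}. It rests on a rounding theorem. Let $v_k(x)$ be the expected value of
the $k$-th quadratic form when a fractional basis $x$ is rounded independently. We round $x$,
without loss of profit, to a basis $z$ with
\[
\norm{z}_k\le(1+\eps)\sqrt{v_k(x)}
+O\Bigl(\frac1\eps\log\frac{2\Delta}{\eps}\Bigr)\max_j\sqrt{w^k_{jj}}
\qquad\text{for all }k\in[r];
\]
see Theorem~\ref{thm:main}, which also has a version for larger multiplicative errors. Thus the
expected values are nearly attained for all constraints at once, with no union bound over $k$.

In Section~\ref{sec:descent} we develop the basic tool. It keeps a quadratic constraint under
control at the cost of \emph{one} linear equation, whatever its rank. In
Section~\ref{sec:iter} we derive violation $2+\frac32(\Delta+1)+\eps$, and
$2+\frac32\Delta+\eps$ if there is no objective. This gives a $(3.5+\eps)$-approximation for
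the makespan in Example~\ref{ex:sched}. In Section~\ref{sec:log} we prove the rounding theorem.
If all items are $\delta$-\emph{light}, meaning $w^k_{jj}\le\delta c^k$ for all $k$, with
$\delta$ of order $\eps^4/\log^2(2\Delta/\eps)$, it gives violation $\sqrt2+\eps$. In
Section~\ref{sec:q} we obtain violation $O(\nu/\log\nu)$, where $\nu=q+\log\bar\Delta$, for
$\ell_q$-norm constraints with non-negative coefficients and fixed integer $q\ge2$.

In Section~\ref{sec:pack} we return to packing without violation. We obtain the ratio
$\phi-\eps$ for every fixed $r$, and for arbitrary $r$ if the items are light as above, even
with an additional matroid constraint. In Section~\ref{sec:sndp} we apply the method beyond
matroids, to survivable network design with one quadratic constraint at each node. Finally,
Section~\ref{sec:hard} shows that the orders $\log\Delta/\log\log\Delta$ and $\nu/\log\nu$ and
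the constant $\sqrt2$ are optimal. We make no such claim for the other constants, and we have
not optimized running times.

\subsection{Related Work}

The ratio in the arXiv version of~\cite{KPRS} for a constant number $r$ of constraints is about
$1/(1+2e(r+1))$. Elbassioni and Nguyen~\cite{EN} give approximation schemes for matrices of
constant cp-rank. Makarychev and Sviridenko~\cite{MS} minimize a single sum of convex functions
of linear loads over a matroid, and Paccagnan and Gairing~\cite{PG} prove matching hardness
results. Deng et al.~\cite{DLR} give a logarithmic approximation when the load of each machine
is a symmetric norm of its job sizes, and Ayyadevara et al.~\cite{ABP} show that a
super-constant factor is needed there under a standard complexity assumption. We are not aware
of an earlier guarantee for \eqref{eq:P}, or for Example~\ref{ex:sched}, that is independent of
$n$, $r$, and the ranks.

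For linear constraints, Sections~\ref{sec:iter} and~\ref{sec:sndp} correspond to the classical
results on generalized assignment~\cite{LST,ST}, degree-bounded trees and
matroids~\cite{SL,KLS,BLRT}, and network design~\cite{Jain,LNSS}, whose counting arguments we
reuse. Randomized rounding in matroids has a violation that grows with $r$~\cite{CVZ}. Harris
and Srinivasan~\cite{HS} achieve $O(\log\Delta/\log\log\Delta)$ for linear constraints on
assignments by partial resampling.

Several of our tools come from algorithmic discrepancy theory. Trace arguments for finding a
good direction appear in~\cite{LRR}, and Bansal~\cite{Ban} adds a variance term to a linear
function to analyze a randomized form of iterated rounding. We rely in particular on the
algorithm of Guo, Fang, and Lu~\cite{GFL} for the Koml\'os problem; see also~\cite{Ban2}. The
cubic penalty and the step analysis in Lemma~\ref{lem:walk}, and the eigenvalue potential and
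its analysis in Lemma~\ref{lem:spectral}, are adapted from their work, which concerns linear
constraints on the cube. What is new here are the potentials for non-linear constraints of
unbounded rank, and the sharp curvature count on matroid faces in Lemma~\ref{lem:inertia}.

\section{Preliminaries}

We identify a set $S$ with its characteristic vector $\chi_S$ and write
$x(S)\define\chi_S^\top x$ and $s_+\define\max\{s,0\}$. The norm without a subscript is the
Euclidean norm. The diagonal part of a matrix $A$ is $\Diag(A)$, and $A\preceq A'$ means that
$A'-A$ is psd. Let $B$ be the base polytope of $M$, let $d^k$ be the diagonal of $W^k$, and let
$\mu_k\define\max_j\sqrt{d^k_j}$. We omit constraints with $W^k=0$. In \eqref{eq:P} we delete
all items with $d^k_j>c^k$ for some $k$, so that $\mu_k^2\le c^k$.

Since $W^k$ is non-negative, the seminorm $\norm{\cdot}_k$ is monotone on $\R^n_{\ge0}$. Hence
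\begin{equation}\label{eq:lip}
\norm{z}_k\le\norm{y}_k+\mu_k\sum_{j\in E_k}(z_j-y_j)_+\qquad\text{for all }y,z\ge0.
\end{equation}
The non-convex relaxation of~\cite{KPRS} uses the function
\[
v_k(x)\define x^\top W^kx+\sum_jd^k_jx_j(1-x_j),
\]
which is the expected value mentioned above. We first solve their convex relaxation.

\begin{lemma}\label{lem:relax}
Let \eqref{eq:P} be feasible and $\eps\in(0,1]$. In polynomial time one can compute $x\in B$
with $p^\top x\ge\OPT$, $(d^k)^\top x\le c^k$, and $\norm{x}_k^2\le(1+\eps)c^k$ for all $k$.
\end{lemma}

\begin{proof}
Fix a grid in $[0,1]^n$ of spacing at most $\eps/n$. Every feasible solution satisfies
$(d^k)^\top x\le c^k$ and, for every grid point $a$, the inequality
$2a^\top W^kx\le\norm{a}_k^2+c^k$. Add these inequalities and a lower bound on $p^\top x$ to
$B$ and run the ellipsoid method~\cite{GLS}. At a query point $x$, test only the nearest grid
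point $a$. If $x$ passes all tests, then
$\norm{x}_k^2\le c^k+\norm{x-a}_k^2\le(1+\eps)c^k$, and we stop. If this never happens, the
polytope is empty. Binary search on the lower bound completes the proof.
\qed\end{proof}

For a point $y$ of a polytope $P$, let $T_P(y)$ be the linear space parallel to the smallest
face of $P$ containing $y$. We abbreviate $T(y)\define T_B(y)$ and
$N(y)\define\{j:0<y_j<1\}$. If $P$ is the intersection of $B$ with a level set of $p$, then
$T_P(y)=T(y)\cap p^\perp$. The next fact is standard.

\begin{lemma}\label{lem:face}
For $y\in B$ there is a partition of $N(y)$ into classes $C$ such that $T(y)$ consists of the
vectors $u$ supported on $N(y)$ with $u(C)=0$ for all classes. Moreover,
$\dim T(y)\ge|N(y)|/2$ and $\dim T(y)\ge\sum_{j\in N(y)}(1-y_j)$.
\end{lemma}

\begin{proof}
The polytope $B$ is given by $y(S)\le\rk(S)$ for all $S$, with equality for $S=[n]$. The tight
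sets are closed under union and intersection. Hence every tight set is a union of successive
differences $C$ of a fixed maximal chain of tight sets, and $T(y)$ is given by the equations
$u(C)=0$. If $y_j=1$ then $\{j\}$ is tight, and if $y_j=0$ then $[n]\setminus\{j\}$ is tight.
So the integral items form singleton classes. Every other class has $y(C)\in\{1,2,\dots\}$ and
$|C|\ge2$, and contributes $|C|-1\ge\max\{|C|/2,\,|C|-y(C)\}$ to the dimension.
\qed\end{proof}

\section{A Descent Procedure}\label{sec:descent}

Iterated rounding moves in a direction orthogonal to the gradients of the constraints. For a
convex constraint this is not enough, because the second-order term is non-negative and may be
positive in every direction. We therefore replace each constraint by a larger function whose
Hessian has the following property.

\begin{definition}
Let $\gamma>1$. A symmetric matrix $H$ is $\gamma$-\emph{admissible} if
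$H\preceq A-\gamma\Diag(A)$ for some psd matrix $A$ with non-negative entries.
\end{definition}

The $\gamma$-admissible matrices form a convex cone. For this reason, the loss of dimension in
the next lemma is paid once for all constraints together.

\begin{lemma}\label{lem:inertia}
Let $H$ be $\gamma$-admissible, with $A$ as in the definition.
\begin{enumerate}
\item[(a)] If $A$ has $s$ non-zero diagonal entries, then $H$ has at most $s/\gamma$ positive
eigenvalues.
\item[(b)] For every $y\in B$, we have $u^\top Hu\le0$ on a subspace of $T(y)$ of dimension at
least $(1-1/\gamma)\dim T(y)$.
\end{enumerate}
\end{lemma}

\begin{proof}
We may assume $H=A-\gamma D$ with $D\define\Diag(A)$. If $D$ is invertible, the substitution
$\hat u=D^{1/2}u$ turns $H$ into $\hat A-\gamma I$, where $\hat A\define D^{-1/2}AD^{-1/2}$ is
psd and non-negative with unit diagonal.

For (a), discard the zero rows and columns. Then $\hat A$ has trace $s$, so at most $s/\gamma$
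of its eigenvalues exceed $\gamma$.

For (b), restrict all matrices to $N(y)$. We may assume that $D$ is invertible, since otherwise
we add a positive multiple of $I$ to $A$ and pass to the limit. The orthogonal complement of
$\hat T\define D^{1/2}T(y)$ has an orthonormal basis of non-negative vectors $b_C$, namely the
normalizations of $D^{-1/2}\chi_C$ for the classes $C$ of Lemma~\ref{lem:face}. Non-negativity
gives $b_C^\top\hat Ab_C\ge\norm{b_C}^2=1$. Thus the quadratic form $\hat A$, restricted to
$\hat T$, has trace
\[
|N(y)|-\sum_Cb_C^\top\hat Ab_C\le\dim T(y).
\]
It is psd, so at most $\dim T(y)/\gamma$ of its eigenvalues exceed $\gamma$.
\qed\end{proof}

We now describe a walk that needs a good direction for only one weighted sum of Hessians at a
time. Let $P\subseteq[0,1]^n$ be a polytope with a polynomial separation oracle and
inequalities of polynomial encoding length, and let $x\in P$ be rational. At each point that is
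visited, a \emph{rule} either stops the walk or specifies a family $\F$ of smooth functions on
$[0,1]^n$ for the next step. The rule may depend on the history. We require the following for
some $R\ge1$.
\begin{description}
\item[(W1)] The first family satisfies $f(x)\le0$ for all $f\in\F$. If a step ends at $y$ with
$f(y)\le1$ for all $f\in\F$, then passing to the next family does not increase
$\sum_{f\in\F}f(y)_+^3$.
\item[(W2)] Suppose that a step starts at $y$ with $f(y)\le1$ for all $f\in\F$, and let
$\F_+\define\{f\in\F:f(y)>0\}$. For all weights $\omega_f\ge0$ there is a non-zero
$u\in T_P(y)$ with $\nabla f(y)^\top u=0$ for all $f\in\F_+$ and
$\sum_{f\in\F_+}\omega_f\,u^\top\nabla^2f(y)u\le0$.
\item[(W3)] At such a point $y$ we have $|\F|\le R$. Within distance $1/R$ of $y$, the
functions and their derivatives up to order three are bounded in norm by $R$ and can be
approximated in polynomial time.
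\end{description}

\begin{algorithm}[tb]
$y\leftarrow x$\;
\While{the rule does not stop at $y$}{
$\Psi\leftarrow(n+1)\eta^{-3}\sum_{f\in\F}f_+^3-\norm{\cdot}^2$ for the current family $\F$\;
find $u\in T_P(y)$ with $\frac12\le\norm{u}\le1$,
 $u^\top\nabla^2\Psi(y)u\le-\norm{u}^2$, $\nabla\Psi(y)^\top u\le\kappa$\;
$s\leftarrow\max\{s\in[0,\tau]:y+su\in P\}$\;
$y\leftarrow$ a nearby point of small encoding length in the smallest face containing $y+su$\;}
\caption{Descent procedure, with $\tau$ and $\kappa$ as in the proof of
Lemma~\ref{lem:walk}\label{alg:walk}}
\end{algorithm}

\begin{lemma}\label{lem:walk}
Assume (W1)--(W3) and let $\eta\in(0,1]$. Algorithm~\ref{alg:walk} stops in time polynomial in
the input size, $R$, and $1/\eta$. Each step ends at a point $y$ in the smallest face
containing the previous point, and $f(y)\le\eta$ for all $f$ in the family of that step.
\end{lemma}

\begin{proof}
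We maintain $\Psi(y)\le1$, which implies $f(y)\le\eta$ for all $f\in\F$. Initially
$\Psi(x)\le0$, and changing the family does not increase $\Psi$ by (W1). The function
$s\mapsto s_+^3$ has a Lipschitz second derivative. So by (W3) there is a polynomially bounded
$R'\ge2R$ such that, within distance $2/R'$ of the current point, $\norm{\nabla\Psi}\le R'$ and
$\nabla^2\Psi$ is $R'$-Lipschitz. Set $\tau\define1/R'$ and $\kappa\define\tau^2/(48n)$.

Apply (W2) with $\omega_f=f(y)^2$. By the chain rule, the resulting direction satisfies
$u^\top\nabla^2\Psi(y)u\le-2\norm{u}^2$. Let $\tilde H$ be a rational symmetric matrix within
$1/4$ of $\nabla^2\Psi(y)$ in operator norm. Then $\tilde H+\frac32I$ is not psd on $T_P(y)$,
and Gaussian elimination finds a rational witness. Scaling it, and choosing its sign from an
approximate gradient, gives a vector as in line~4. Taylor's theorem yields
\[
\Psi(y+su)\le\Psi(y)+\kappa-\tfrac12s^2\norm{u}^2+\tfrac16R's^3\norm{u}^3
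\le\Psi(y)+\kappa-\tfrac1{12}s^2 .
\]
In line~6, write $y+su$ as a convex combination of at most $n+1$ vertices of its smallest
face~\cite{GLS}. Round the coefficients to multiples of a fixed inverse polynomial, keeping
their sum equal to one, so that the point moves by at most $\kappa/R'$. This changes $\Psi$ by
at most $\kappa$, and it bounds the encoding length independently of the number of steps.

A step with $s<\tau$ reduces the dimension of the face, so there are at most $n$ such steps.
Each increases $\Psi$ by at most $2\kappa$. Every other step decreases $\Psi$ by at least
$\tau^2/12-2\kappa\ge\tau^2/24$. Thus $\Psi\le2n\kappa\le1$ throughout. As $\Psi\ge-n$, the
number of steps is $O(n/\tau^2)$.
\qed\end{proof}

In the next two sections we take $P\define\{y\in B:p^\top y=p^\top x\}$. When the walk stops,
we return a most profitable vertex $z$ of the smallest face of $B$ containing the last point.
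Then $p^\top z\ge p^\top x$, and $z$ agrees with every visited point $y$ outside $N(y)$.

\section{Iterated Relaxation}\label{sec:iter}

In this section we drop a constraint as soon as rounding up its fractional items does little
harm. Until then we control the function
\[
\Phi_k(y)\define y^\top W^ky+\gamma\sum_jd^k_jy_j(1-y_j).
\]
This is $v_k$ with a larger variance term. Its Hessian $2W^k-2\gamma\Diag(W^k)$ is
$\gamma$-admissible.

\begin{theorem}\label{thm:iter}
Fix rational $\gamma>1$ and $\eta\in(0,1]$. Let $\Delta'\define\Delta$ if $p=0$ and
$\Delta'\define\Delta+1$ otherwise, and let $K\define\Delta'\gamma/(\gamma-1)$. Given $x\in B$,
one can compute in polynomial time a basis $z$ with $p^\top z\ge p^\top x$ and points
$y^k\in[0,1]^n$ such that
\[
\norm{y^k}_k^2\le\Phi_k(x)+\eta\mu_k^2\qquad\text{and}\qquad
\sum_{j\in E_k}(z_j-y^k_j)_+\le K\qquad\text{for all }k\in[r].
\]
\end{theorem}

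\begin{proof}
Drop constraint $k$ at the first visited point $y$ with
$\sum_{j\in E_k\cap N(y)}(1-y_j)\le K$, and call this point $y^k$. The family $\F$ consists of
the functions $(\Phi_k-\Phi_k(x))/\mu_k^2$ for the remaining constraints, and the walk stops
when none remains. Condition (W1) is clear. Condition (W3) holds because all entries of
$W^k/\mu_k^2$ lie in $[0,1]$.

For (W2), suppose that $m\ge1$ constraints remain at $y$. By Lemma~\ref{lem:face},
\[
\dim T(y)\ge\sum_{j\in N(y)}(1-y_j)>K\max\{1,m/\Delta\}.
\]
Every weighted sum of the Hessians is $\gamma$-admissible. By Lemma~\ref{lem:inertia}(b), it is
non-positive on a subspace of $T(y)$ of dimension greater than $\Delta'\max\{1,m/\Delta\}$. This
number is at least $m$ if $p=0$, and at least $m+1$ otherwise. So the subspace contains a
non-zero vector orthogonal to $p$ and to the $m$ gradients.

Lemma~\ref{lem:walk} now gives $\norm{y^k}_k^2\le\Phi_k(y^k)\le\Phi_k(x)+\eta\mu_k^2$. The
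second inequality holds because $z$ agrees with $y^k$ outside $N(y^k)$.
\qed\end{proof}

\begin{corollary}\label{cor:iter}
For every fixed $\eps>0$, there is an algorithm for \eqref{eq:P} with violation
$2+\frac32\Delta'+\eps$. In particular, the minimum makespan in Example~\ref{ex:sched} can be
approximated within $3.5+\eps$.
\end{corollary}

\begin{proof}
Assume $\eps\le1$, take $x$ from Lemma~\ref{lem:relax}, and let $\gamma=3$ and $\eta=\eps$. Then
$\norm{y^k}_k^2\le(4+2\eps)c^k$ and $K=\frac32\Delta'$, so \eqref{eq:lip} proves the first
claim. For the second, use $p=0$, $\Delta=1$, and binary search on a common budget.
\qed\end{proof}

\section{The Optimal Dependence on the Sparsity}\label{sec:log}

To get below a violation linear in $\Delta$, we must keep constraints with far fewer than
$\Delta$ fractional items. There can be more such constraints than variables. Following Guo et
al.~\cite{GFL}, we control them jointly through the largest eigenvalue of a matrix. The first
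lemma isolates what this requires of a non-linear potential, and the second constructs such a
potential.

\begin{lemma}\label{lem:spectral}
Let $\theta\in(0,1]$ and $L\define\lceil24/\theta\rceil$. Let $G_1,\dots,G_r$ be smooth
functions on $[0,1]^n$ whose values and derivatives up to order three are polynomially bounded
and can be approximated in polynomial time. Suppose that
\[
H_k\define\nabla^2G_k+5\,\nabla G_k\nabla G_k^\top
\]
is $(1+\theta)$-admissible everywhere, for all $k$. Given $x\in B$, one can compute, in time
polynomial in the input size and $1/\theta$, a basis $z$ with $p^\top z\ge p^\top x$ and points
$y^k\in[0,1]^n$ such that $G_k(y^k)\le G_k(x)+\ln(17L\Delta^2)$ and $z$ differs from $y^k$ in
fewer than $L$ items of $E_k$.
\end{lemma}

\begin{proof}
We may assume $G_k(x)=0$. Set $U\define L\Delta$ and $\Lambda\define3U\Delta+1$. At the current
point, let $N$ be the set of fractional items and $S_k\define E_k\cap N$. Call $k$
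\emph{small} if $|S_k|<L$, \emph{large} if $|S_k|>U$, and \emph{medium} otherwise. The walk
stops when all constraints are small. Otherwise, keeping these sets fixed during the step,
define the $N\times N$ matrix $Q(y)\define Q_1(y)+Q_0$ by
\[
Q_1(y)\define\sum_{k\text{ medium}}e^{G_k(y)}\chi_{S_k}\chi_{S_k}^\top,\qquad
Q_0\define3U\sum_{k\text{ large}}\diag(\chi_{S_k})+\frac1n\chi_N\chi_N^\top .
\]
Let $\lambda(y)$ be the largest eigenvalue of $Q(y)$. The family $\F$ consists of
$\lambda-4\Lambda$ and the functions $G_k$ for large $k$. We verify the three conditions.

\emph{Condition (W1).} We have $\chi_S\chi_S^\top\preceq|S|\diag(\chi_S)$. Hence
$Q(x)\preceq\Lambda I$, so all functions are non-positive at $x$. After a step, the matrix is
restricted to the new set $N$, and the psd terms of constraints that have become small are
removed. If $k$ turns from large to medium, then $G_k(y)\le1$, so its new term is
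$\preceq3U\diag(\chi_{S_k})$. None of these changes increases $\lambda$, and no constraint
becomes large.

\emph{Condition (W3).} At the start of a step, $\lambda\le4\Lambda+1$. A diagonal entry of $Q$
is at most $\lambda$, so $e^{G_k}\le\lambda$ for medium $k$. Thus $Q$ and its derivatives are
polynomially bounded in an inverse polynomial neighborhood. All entries of $Q$ are at least
$1/n$, so $\lambda$ has a positive unit eigenvector $\xi$. The matrix $Q-\frac1n\xi\xi^\top$ is
non-negative and has the positive eigenvector $\xi$. By the Perron--Frobenius theorem, its
spectral radius is $\lambda-1/n$. Hence all other eigenvalues of $Q$ are at most $\lambda-1/n$.
The perturbation formulas for a simple eigenvalue~\cite{Kato} express the derivatives of
$\lambda$ through $\xi$, the derivatives of $Q$, and the inverse of $\lambda I-Q$ on
$\xi^\perp$, which has norm at most $n$. This gives (W3).

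\emph{Condition (W2).} Suppose first that $\lambda>4\Lambda$. Let
$\lambda=\lambda_1>\lambda_2\ge\dots$ be the eigenvalues of $Q$, with orthonormal eigenvectors
$\xi=\xi_1,\xi_2,\dots$, and let $m$ of the eigenvalues exceed $\lambda/2$. Since
$0\preceq Q_0\preceq\Lambda I$, at least $m$ eigenvalues of $Q_1$ exceed $\lambda/4$. Medium
constraints have $|S_k|\ge L$, and so
\[
\frac{m\lambda}4\le\tr Q_1=\sum_{k\text{ medium}}e^{G_k}|S_k|
\le\frac1L\chi_N^\top Q_1\chi_N\le\frac{\lambda|N|}L .
\]
Thus $m\le4|N|/L$. Let primes denote derivatives in a direction $u$, and impose the $m$ linear
equations $\xi_l^\top Q'\xi=0$, $l\in[m]$, on $u$. Then $\lambda'=\xi^\top Q'\xi=0$ and
\[
\lambda''=\xi^\top Q''\xi+2\sum_{l>m}\frac{(\xi_l^\top Q'\xi)^2}{\lambda-\lambda_l}
\le\xi^\top Q''\xi+\frac4\lambda\norm{Q'\xi}^2 .
\]
Write $Q_1=ZZ^\top$, where $Z$ has the columns $e^{G_k/2}\chi_{S_k}$. Then $Q'\xi=Z\zeta$ with
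$\zeta_k=e^{G_k/2}\xi(S_k)G_k'$, so that $\norm{Q'\xi}^2\le\lambda\norm{\zeta}^2$. Together with
$(e^{G_k})''=e^{G_k}(G_k''+(G_k')^2)$, this gives
\[
\lambda''\le\sum_{k\text{ medium}}e^{G_k}\xi(S_k)^2\;u^\top H_ku .
\]
If $\lambda\le4\Lambda$, then $\lambda-4\Lambda\notin\F_+$, and we set $m\define0$.

For large $k$ we have $\nabla^2G_k\preceq H_k$. In both cases, therefore, the weighted sum in
(W2) is at most $u^\top Hu$ for every $u$ satisfying the $m$ equations, where $H$ is a
non-negative combination of the $H_k$ that does not depend on $u$. By Lemmas~\ref{lem:face}
and~\ref{lem:inertia}(b), $H$ is non-positive on a subspace of $T(y)$ of dimension at least
\[
\frac{\theta}{1+\theta}\cdot\frac{|N|}2\ge\frac{\theta|N|}4\ge\frac{6|N|}L .
\]
We impose the $m$ equations above, one equation $\nabla G_k^\top u=0$ for each large $k$, and
$p^\top u=0$. Fewer than $\Delta|N|/U=|N|/L$ constraints are large, and $|N|\ge L$ because some
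constraint is not small. So there are fewer than $6|N|/L$ equations, and (W2) follows.

Apply Lemma~\ref{lem:walk} with $\eta=1$, and let $y^k$ be the first point at which $k$ is
small. If $y^k=x$, then $G_k(y^k)=0$. If $k$ was large in the step leading to $y^k$, then
$G_k(y^k)\le1$. If it was medium, then $e^{G_k(y^k)}\le4\Lambda+1\le17L\Delta^2$. Finally, $z$
agrees with $y^k$ outside $N(y^k)$.
\qed\end{proof}

To absorb the term $5\nabla G_k\nabla G_k^\top$, we pass each variable through a concave
function before evaluating the quadratic form. For $t>0$ let
\[
\psi(s)\define\tfrac1t\ln\bigl(1+(e^t-1)s\bigr),\qquad s\in[0,1],
\]
applied to vectors coordinatewise. Then $\psi(0)=0$, $\psi(1)=1$, and
\begin{equation}\label{eq:psi}
\psi''=-t(\psi')^2,\qquad0<\psi'\le e^t,\qquad s\le\psi(s)\le e^ts,\qquad|\psi'-1|\le t\psi'.
\end{equation}
The last inequality holds because $1/\psi'$ is affine with slope $t$ and, by the mean value
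theorem, equals $1$ somewhere in $[0,1]$. We write $\psi'_j\define\psi'(y_j)$ and
$J\define\diag(\psi'_1,\dots,\psi'_n)$.

\begin{lemma}\label{lem:potential}
Let $W$ be psd and non-negative with diagonal entries $d_j\le1$, and let $v$ be the
corresponding function $v_k$. For $t>0$ set $b\define1+t$, $\theta\define t/b$,
$\rho\define1+2\theta$, $h(s)\define\frac{2\rho}t(\psi(s)-s)$, and
\[
\Phi(y)\define b^2+\psi(y)^\top W\psi(y)+\sum_jd_jh(y_j),\qquad
G\define\frac t{360}\sqrt\Phi .
\]
On $[0,1]^n$, the matrix $\nabla^2G+5\nabla G\nabla G^\top$ is $(1+\theta)$-admissible, and
\[
\sqrt{y^\top Wy}\le\sqrt{\Phi(y)}\le b+e^{2t}\sqrt{v(y)} .
\]
\end{lemma}

\begin{proof}
By \eqref{eq:psi} we have $h\ge0$, $|h'|\le2\rho\psi'$, and $h''=-2\rho(\psi')^2$. Since $h$
vanishes at $0$ and $1$ and $\rho\le e^{2t}$, it follows that $h(s)\le e^{4t}s(1-s)$. With
$y\le\psi(y)\le e^ty$, this proves the bounds on $\Phi$.

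Let $a\define W\psi(y)$ and $g\define\nabla\Phi(y)$. The Cauchy--Schwarz inequality gives
$0\le a_j\le\sqrt\Phi$. Moreover, $d_j\le\sqrt\Phi/b$ and $\rho\le3$. From
$g_j=2\psi'_ja_j+d_jh'(y_j)$ we obtain
\begin{equation}\label{eq:grad}
g_j^2\le8(\psi'_j)^2(a_j^2+\rho^2d_j^2)\le8\sqrt\Phi\,(\psi'_j)^2\bigl(a_j+9d_j/b\bigr).
\end{equation}
The Hessian is $\nabla^2\Phi=2JWJ-2\Gamma$, where $\Gamma$ is diagonal with entries
$\Gamma_{jj}=(\psi'_j)^2(ta_j+\rho d_j)$. Let $\beta\define t/360$, and let $|g|$ be the vector
of absolute values of $g$. Since the square root is concave,
\[
\nabla^2G+5\nabla G\nabla G^\top\preceq\frac\beta{\sqrt\Phi}(A-\Gamma),\quad\text{where}\quad
A\define JWJ+\frac{5\beta}{4\sqrt\Phi}\bigl(gg^\top+|g||g|^\top\bigr).
\]
The matrix $A$ is psd and non-negative. By \eqref{eq:grad},
\[
A_{jj}\le(\psi'_j)^2\Bigl(d_j+20\beta\bigl(a_j+9d_j/b\bigr)\Bigr)
=(\psi'_j)^2\Bigl(\frac t{18}a_j+\Bigl(1+\frac\theta2\Bigr)d_j\Bigr).
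\]
As $1+\theta\le2$ and $(1+\theta)(1+\theta/2)\le\rho$, we conclude that
$(1+\theta)A_{jj}\le\Gamma_{jj}$.
\qed\end{proof}

We can now prove the rounding theorem.

\begin{theorem}\label{thm:main}
Let $x\in B$ be rational and $\eps\in(0,1]$. For each of the following two guarantees, one can
compute, in time polynomial in the input size and $1/\eps$, a basis $z$ with
$p^\top z\ge p^\top x$ that satisfies it for all $k\in[r]$:
\begin{align*}
\text{(a)}\quad\norm{z}_k&\le(1+\eps)\sqrt{v_k(x)}
 +O\Bigl(\frac1\eps\log\frac{2\Delta}\eps\Bigr)\mu_k,\\
\text{(b)}\quad\norm{z}_k&\le\sqrt{v_k(x)\log\bar\Delta}
 +O\Bigl(\frac{\log\bar\Delta}{\log\log\bar\Delta}\Bigr)\mu_k .
\end{align*}
The hidden constants are absolute.
\end{theorem}

\begin{proof}
Let $G_k$ be the function of Lemma~\ref{lem:potential} for $W^k/\mu_k^2$. Since $\Phi\ge1$, its
values and derivatives are bounded by a polynomial in $n$, $e^t$, and $1/t$. Apply
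Lemma~\ref{lem:spectral}, with $L=\lceil24(1+t)/t\rceil$. The bounds on $\Phi$ and
\eqref{eq:lip} yield
\[
\norm{z}_k\le e^{2t}\sqrt{v_k(x)}+\Bigl(1+t+L+\frac{360}t\ln(17L\Delta^2)\Bigr)\mu_k .
\]
For (a) take $t=\eps/3$, so that $e^{2t}\le1+\eps$ and $L=O(1/\eps)$. For (b) take
$t=\frac16\lfloor\log\log\bar\Delta\rfloor$, so that $e^{2t}\le\sqrt{\log\bar\Delta}$ and
$L=O(1)$.
\qed\end{proof}

From now on let $\delta(\eps,\Delta)\define c_0\eps^4/\log^2(2\Delta/\eps)$, where $c_0>0$ is a
sufficiently small absolute constant.

\begin{corollary}\label{cor:main}
There is an algorithm for \eqref{eq:P} with violation $O(\log\Delta/\log\log\Delta)$. For
$\eps\in(0,1]$, there is an algorithm with violation $\sqrt2+\eps$ for instances in which all
items are $\delta(\eps,\Delta)$-light.
\end{corollary}

\begin{proof}
Lemma~\ref{lem:relax} with accuracy $\eps/4$ gives $v_k(x)\le(2+\eps/4)c^k$. The first claim
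follows from Theorem~\ref{thm:main}(b) and $\mu_k^2\le c^k$. For the second, apply part~(a) with
$\eps/4$. Its first term is at most $(\sqrt2+\eps/2)\sqrt{c^k}$, and lightness bounds its second
term by $\frac\eps2\sqrt{c^k}$.
\qed\end{proof}

\section{Constraints of Higher Degree}\label{sec:q}

In this section we fix an integer $q\ge2$ and replace the constraints of \eqref{eq:P} by
$\norm{V^kx}_{\ell_q}^q\le c^k$, where the $V^k$ are non-negative rational matrices. The set
$E_k$ now consists of the non-zero columns of $V^k$, and violation $\alpha$ means
$\norm{V^kz}_{\ell_q}\le\alpha(c^k)^{1/q}$. The case $q=3$ covers cubic speed scaling.

\begin{theorem}\label{thm:q}
For these constraints, there is an algorithm with violation $O(\nu/\log\nu)$, where
$\nu\define q+\log\bar\Delta$ and the hidden constant is absolute.
\end{theorem}

\begin{proof}
We omit the index $k$ and scale so that $c=1$. Let $d_j\define\sum_iV_{ij}^q$, and delete the
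items with $d_j>1$. Feasible solutions satisfy $d^\top x\le1$. As in Lemma~\ref{lem:relax},
using tangent planes at the points of a fine grid, we find $x\in B$ with $p^\top x\ge\OPT$ such
that $d^\top x\le1$ and $\norm{Vx}_{\ell_q}\le2$ for every constraint.

Let $t\define\frac13\lfloor\log\nu\rfloor$, $b\define4q/t$, and $a\define V\psi(y)$. Define
\begin{gather*}
\Phi(y)\define b^q+\sum_ia_i^q+qb^{q-1}d^\top\psi(y),\qquad G\define\frac t{40}\Phi^{1/q},\\
\pi_j\define\sum_ia_i^{q-1}V_{ij}+b^{q-1}d_j,\qquad Z\define(q-1)V^\top\diag(a_i^{q-2})V .
\end{gather*}
Then $\nabla\Phi=qJ\pi$ and $\nabla^2\Phi=qJ(Z-t\diag(\pi))J$. With
$\sigma\define\frac t{40}\Phi^{1/q-1}$, concavity of the $q$-th root gives
\begin{equation}\label{eq:q}
\nabla^2G+5\nabla G\nabla G^\top\preceq\sigma J\bigl(Z+5\sigma\pi\pi^\top-t\diag(\pi)\bigr)J .
\end{equation}
By distinguishing whether $a_i\ge bV_{ij}$, we see that
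$b\,a_i^{q-2}V_{ij}^2\le a_i^{q-1}V_{ij}+b^{q-1}V_{ij}^q$. Hence
$Z_{jj}\le q\pi_j/b=t\pi_j/4$. H\"older's inequality gives $\pi_j\le2\Phi^{1-1/q}$, so also
$5\sigma\pi_j^2\le t\pi_j/4$. Thus the psd non-negative matrix $Z+5\sigma\pi\pi^\top$ has
diagonal at most $t\pi/2$, and the left-hand side of \eqref{eq:q} is $2$-admissible.

We have $\norm{Vy}_{\ell_q}\le\Phi(y)^{1/q}$. The inequality between the arithmetic and
geometric means gives
\[
\Phi(x)^{1/q}\le b+2e^t+(b^{q-1}\cdot qe^t)^{1/q}\le2b+3e^t .
\]
Lemma~\ref{lem:spectral} with $\theta=1$ and the triangle inequality now yield
\[
\norm{Vz}_{\ell_q}\le\frac{8q}t+3e^t+\frac{40}t\ln(408\Delta^2)+24=O(\nu/\log\nu),
\]
where we used $e^t\le\sqrt\nu$.
\qed\end{proof}

\section{Packing without Violation}\label{sec:pack}

In the \emph{packing problem} we have $p\ge0$, the solution may be any independent set of $M$,
and all quadratic constraints must hold exactly. For the free matroid, this is the problem with
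several constraints from~\cite{KPRS}. To apply our results, add $n$ free dummy items with zero
profit that occur in no constraint, and truncate the matroid to rank $n$. The new bases
restrict to the independent sets of $M$. Every point of the independence polytope extends to
the new base polytope by giving equal values to the dummies. In particular, we may scale a
fractional solution down before rounding it.

\begin{theorem}\label{thm:pack}
For every fixed $\eps\in(0,1)$, the packing problem has a deterministic
$(1-\eps)\phi$-approximation algorithm in each of the following cases:
\begin{enumerate}
\item[(a)] $r$ is arbitrary and all items are $\delta(\eps,\Delta)$-light;
\item[(b)] $r$ is a constant and the items are arbitrary.
\end{enumerate}
\end{theorem}

\begin{proof}
For (a), take $x$ from Lemma~\ref{lem:relax} and let $\alpha\define(1-\eps)\phi$. As
$\phi^2+\phi=1$, we have $v_k(\alpha x)\le((1+\eps)\alpha^2+\alpha)c^k\le(1-\eps)c^k$. Round
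$\alpha x$ by Theorem~\ref{thm:main}(a) with $\eps/4$. The first term of the bound is at most
$(1-\eps/4)\sqrt{c^k}$, and lightness bounds the second by $\frac\eps4\sqrt{c^k}$.

For (b), it suffices to prove the ratio $\alpha\define(1-\eps)^4\phi$. Let
$K\define(r+1)(1+\eps)/\eps$ and $m\define\lceil rK/\eps^2\rceil$. As in~\cite{KPRS}, we
enumerate all feasible sets $S$ with at most $m$ items. We may assume that an optimal solution
has more than $m$ items and that $S$ consists of its $m$ most profitable ones. Contract $S$ and
delete all other items with profit above $\min_{i\in S}p_i$. Add $2\sum_{i\in S}w^k_{ij}$ to
each $w^k_{jj}$ and subtract $\norm{\chi_S}_k^2$ from $c^k$. Delete the items that no longer fit
on their own, which makes every constraint with budget zero vacuous. The result is a packing
problem with optimal value $\OPT-p(S)$.

Take $x$ from Lemma~\ref{lem:relax} for this problem. Apply Theorem~\ref{thm:iter} to
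$\alpha x$ with $\gamma=1+\eps$ and $\eta=\eps(1-\eps)^2$. Since
$\Phi_k(\alpha x)\le(1+\eps)(\alpha^2+\alpha)c^k\le(1-\eps)^3c^k$, we get
$\norm{y^k}_k\le(1-\eps)\sqrt{c^k}$. For each $k$, remove from $z$ the items $j\in E_k$ with
$y^k_j<1-\eps$. There are at most $K/\eps$ of them. What remains is at most $y^k/(1-\eps)$ on
$E_k$ and is therefore feasible. The removed profit is at most
$(rK/\eps)\,p(S)/m\le\eps p(S)$. Together with $S$, we obtain a profit of at least
$(1-\eps)p(S)+\alpha(\OPT-p(S))\ge\alpha\,\OPT$.
\qed\end{proof}

\section{Survivable Network Design}\label{sec:sndp}

In this section the items are the edges of an undirected graph on the node set $[r]$, with
costs $g\ge0$. We seek a cheapest subgraph that has a prescribed number of edge-disjoint paths
between each pair of nodes and satisfies $\norm{z}_k^2\le c^k$ at every node $k$. The matrices
$W^k$ are psd and non-negative as before, and $E_k$ contains only edges incident to $k$.

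\begin{theorem}\label{thm:sndp}
For every fixed $\eps>0$ and every feasible instance, one can compute in polynomial time a
subgraph $z$ that meets all connectivity requirements, costs at most $(3+\eps)\OPT$, and
satisfies $\norm{z}_k\le(25+\eps)\sqrt{c^k}$ for all nodes $k$.
\end{theorem}

\begin{proof}
By guessing the most expensive edge of an optimal solution, we may assume $g_j\le\OPT$ for all
$j$. We scale the largest cost to $1$ unless $g=0$. As before, $\mu_k^2\le c^k$. Let $\req(S)$
be the largest requirement separated by the node set $S$, and let $\eta$ be a sufficiently
small multiple of $\eps/n$. Compute $x$ as in Lemma~\ref{lem:relax}, with accuracy $\eta$ and
with the cut relaxation in place of $B$. We use the functions
\[
\Phi_k(y)\define y^\top W^ky+4\sum_jd^k_jy_j(2-y_j).
\]
They are monotone on $[0,1]^n$, their Hessians are $4$-admissible, and
$\Phi_k(x)\le(9+\eta)c^k$.

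We proceed in phases, starting from $y=x$. Before a phase, discard the edges with $y_j=0$.
Put the edges with $y_j\ge1/3$ into the set $F$ of bought edges and fix their values at $1/3$.
This increases neither $g^\top y$ nor any $\Phi_k$. The remaining edges form the set $N$, and
the restriction of $y$ to $N$ lies in
\[
P\define\bigl\{y\in[0,1]^N:y(\cut(S)\cap N)\ge\req(S)-|\cut(S)\cap F|\text{ for all }S\bigr\}.
\]
Call a node \emph{active} if its degree $\deg(k)$ in $N$ is at least $17$. If no node is
active, finish with Jain's algorithm~\cite{Jain}, which meets the residual requirements within
$N$ at cost at most $2\sum_{j\in N}g_jy_j$. Otherwise run Algorithm~\ref{alg:walk} in $P$ until
some coordinate leaves $(0,1/3)$. The family consists of $g^\top y$ and the functions
$\Phi_k/c^k$ for active $k$, each minus its value at the start of the phase.

Only (W2) needs an argument. By Jain's uncrossing lemma~\cite{Jain}, the tight cut vectors at a
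point of $P$ with all coordinates fractional have a basis indexed by a laminar family
$\mathcal L$ of tight sets. Give each endpoint of an edge in $N$ to the smallest member of
$\mathcal L$ containing it, if there is one. The cut values of the members are positive
integers, so a minimal member receives at least four endpoints. A member with exactly one child
receives at least two, since otherwise the two cuts coincide or differ in a single fractional
edge. There are no more members with several children than minimal members. Hence
$2|\mathcal L|\le\sum_k\min\{4,\deg(k)\}$. If there are $m\ge1$ active nodes, of total degree
$s\ge17m$, then
\[
\dim T_P(y)=|N|-|\mathcal L|\ge\frac{s-4m}2>\frac s4+m+1 .
\]
By Lemma~\ref{lem:inertia}(a), the weighted sum of the Hessians has at most $s/4$ positive
eigenvalues. There are $m+1$ gradients, so (W2) holds.

There are at most $n$ phases, and each raises every controlled function by at most $\eta$. So
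the total cost is at most $3(1+n\eta)\OPT$. When node $k$ is first inactive, we have
$\chi_F\le3y$, and at most $16$ further edges at $k$ can be bought. Therefore
$\norm{z}_k\le\bigl(3\sqrt{9+(n+1)\eta}+16\bigr)\sqrt{c^k}$.
\qed\end{proof}

\section{Approximation Hardness}\label{sec:hard}

The lower bounds follow by standard reductions from two known theorems.

The first concerns label cover. An instance is a bipartite graph in which every edge $uw$
carries a map $\pi_{uw}$ from the labels of the left vertex $u$ to those of the right vertex
$w$. A labeling satisfies the edge if $\pi_{uw}$ maps the label of $u$ to that of $w$. For every
$m\ge2$, it is $\NP$-hard to distinguish satisfiable instances from those in which less than a
$1/m$ fraction of the edges can be satisfied, even if all degrees and label sets have size
$m^{O(1)}$~\cite{Feige,Raz}.

The second concerns congestion games, in which every player picks a set of resources from an
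explicit list. For each integer $q\ge2$, it is $\NP$-hard to approximate the minimum sum of the
$q$-th powers of the resource loads within any factor below the Bell number
$\mathrm{Bell}(q)$~\cite[Theorem~1 and Corollary~1]{PG}. Recall that $\mathrm{Bell}(2)=2$ and
$\mathrm{Bell}(q)^{1/q}=\Theta(q/\log q)$.

\begin{theorem}\label{thm:hard}
Unless $\mathsf P=\NP$, the following hold even for partition matroids and $p=0$.
\begin{enumerate}
\item[(a)] For instances of sparsity at most $\Delta$, every algorithm has violation
$\Omega(\log\Delta/\log\log\Delta)$.
\item[(b)] For every fixed $\delta>0$, no algorithm has a constant violation below $\sqrt2$ for
instances with $r=1$ and $\delta$-light items.
\item[(c)] For the constraints of Section~\ref{sec:q}, every algorithm has violation
$\Omega(\nu/\log\nu)$.
\end{enumerate}
\end{theorem}

\begin{proof}
For (a), the items are the pairs $(u,a)$ of a left vertex and a label, and a basis selects one
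label for each $u$. For every right vertex $w$, consider all sets $Y$ of $m$ items $(u,a)$ with
$u$ adjacent to $w$ and with pairwise distinct values $\pi_{uw}(a)$. Impose $x(Y)^2\le1$ for
each such $Y$. The sparsity is $m^{O(m)}$, and a satisfying labeling gives a feasible basis. A
basis with violation below $m$ contains no set $Y$. Then every $w$ sees fewer than $m$ distinct
labels, and choosing the most frequent one satisfies more than a $1/m$ fraction of the edges.
So violation below $m$ is $\NP$-hard, and we can choose $m=\Omega(\log\Delta/\log\log\Delta)$.

For (b), take the strategies of a congestion game as items. The sum of the squared loads is a
psd form with non-negative entries. Guess its minimum $c$, which is a polynomially bounded
integer, and delete the strategies with more than $c$ resources. Take
$s\define\lceil1/\delta\rceil$ disjoint copies of the game, with the common budget $sc$. This
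instance is feasible and its items are $\delta$-light. In a solution with violation $\alpha$,
some copy has cost at most $\alpha^2c$. Hence $\alpha^2\ge2$.

For (c), the same argument with one copy gives $\alpha\ge\mathrm{Bell}(q)^{1/q}$. The
constraints in (a) can also be written as $x(Y)^q\le1$. The larger of the two lower bounds is
$\Omega(\nu/\log\nu)$.
\qed\end{proof}

\begin{thebibliography}{99}

\bibitem{ABP} N.~Ayyadevara, N.~Bansal, M.~Prabhu: On minimizing generalized makespan on
unrelated machines. arXiv:2307.13937 (2023)

\bibitem{Ban} N.~Bansal: On a generalization of iterated and randomized rounding. STOC (2019);
arXiv:1811.01597

\bibitem{Ban2} N.~Bansal: On the Guo--Fang--Lu algorithm for Koml\'os discrepancy.
arXiv:2609.33215 (2026)

\bibitem{BLRT} K.~B\'erczi, S.~Liu, V.~Reis, J.~Tarnawski: Weighted equitability and
matroid-constrained discrepancy. arXiv:2608.13983 (2026)

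\bibitem{CVZ} C.~Chekuri, J.~Vondr\'ak, R.~Zenklusen: Dependent randomized rounding via exchange
properties of combinatorial structures. FOCS (2010)

\bibitem{DLR} S.~Deng, J.~Li, Y.~Rabani: Generalized unrelated machine scheduling problem. SODA
(2023); arXiv:2202.06292

\bibitem{EN} K.~Elbassioni, T.~T.~Nguyen: Approximation schemes for binary quadratic programming
problems with low cp-rank decompositions. arXiv:1411.5050 (2014)

\bibitem{Feige} U.~Feige: A threshold of $\ln n$ for approximating set cover. J.~ACM 45 (1998)

\bibitem{GLS} M.~Gr\"otschel, L.~Lov\'asz, A.~Schrijver: Geometric Algorithms and Combinatorial
Optimization. Springer (1988)

\bibitem{GFL} S.~Guo, E.~X.~Fang, J.~Lu: Vector balancing in polynomial time. arXiv:2609.23540
(2026)

\bibitem{HS} D.~G.~Harris, A.~Srinivasan: The Moser--Tardos framework with partial resampling.
J.~ACM 66 (2019); arXiv:1406.5943

\bibitem{Jain} K.~Jain: A factor 2 approximation algorithm for the generalized Steiner network
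problem. Combinatorica 21 (2001)

\bibitem{Kato} T.~Kato: Perturbation Theory for Linear Operators, Chapter~II. Springer (1966)

\bibitem{KLS} T.~Kir\'aly, L.~C.~Lau, M.~Singh: Degree bounded matroids and submodular flows.
Combinatorica 32 (2012)

\bibitem{KPRS} M.~Klimm, M.~E.~Pfetsch, R.~Raber, M.~Skutella: Packing under convex quadratic
constraints. Math.\ Program.\ 192, 361--386 (2022); arXiv:1912.00468

\bibitem{LNSS} L.~C.~Lau, J.~Naor, M.~R.~Salavatipour, M.~Singh: Survivable network design with
degree or order constraints. SIAM J.\ Comput.\ 39 (2009)

\bibitem{LST} J.~K.~Lenstra, D.~B.~Shmoys, \'E.~Tardos: Approximation algorithms for scheduling
unrelated parallel machines. Math.\ Program.\ 46 (1990)

\bibitem{LRR} A.~Levy, H.~Ramadas, T.~Rothvoss: Deterministic discrepancy minimization via the
multiplicative weight update method. IPCO (2017)

\bibitem{MS} K.~Makarychev, M.~Sviridenko: Solving optimization problems with diseconomies of
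scale via decoupling. J.~ACM 65 (2018); arXiv:1404.3248

\bibitem{PG} D.~Paccagnan, M.~Gairing: In congestion games, taxes achieve optimal approximation.
EC (2021); arXiv:2105.07480

\bibitem{Raz} R.~Raz: A parallel repetition theorem. SIAM J.\ Comput.\ 27 (1998)

\bibitem{ST} D.~B.~Shmoys, \'E.~Tardos: An approximation algorithm for the generalized
assignment problem. Math.\ Program.\ 62 (1993)

\bibitem{SL} M.~Singh, L.~C.~Lau: Approximating minimum bounded degree spanning trees to within
one of optimal. J.~ACM 62 (2015)

\end{thebibliography}
\end{document}
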